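# Estimating Optimal Robust Accuracy from Sublinearly Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust inference, an adversary corrupts a random input and a learner tries to recover its label. When the input distribution is known, the best attainable accuracy is the value of a linear program. We ask how many samples are needed to estimate this value within a fixed additive error $\epsilon$ when the distribution is unknown. The $N$ possible inputs, their labels and their allowed corruptions are known.

Finding a near optimal policy takes $\Theta(N)$ samples in the worst case. We prove that $o(N)$ samples suffice for the value, whatever the corruptions and the number of labels. The bound is $N/\log^{(h)}N$ for large $N$, with the logarithm iterated $h=O(1/\epsilon)$ times, and the estimator is not computationally efficient. The same bound holds for optimal transport under any known cost in $[0,1]$.

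If each input has boundedly many corruptions and each corruption has boundedly many sources, the rate for small $\epsilon$ is $\Theta(N/\log N)$, as for total variation distance. This rate fails in general: with three labels and a small constant $\epsilon$, some instances require $N/(\log N)^{o(1)}$ samples. This lower bound is built from locally decodable codes. If constant-query smooth linear codes of quasi-polynomial length exist, it also shows that $h$ must grow as $\epsilon\to0$.

## 1. Introduction

Suppose that a bank sorts transactions into risk categories, and that a fraudster can alter a transaction before the bank sees it. Under attack, the bank's classifier is right 70% of the time. Perhaps the classifier is poor. Or perhaps the alterations make different categories so similar that no classifier does better. The bank would like to know which is the case before paying for the data needed to train a better one.

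Feige, Mansour and Schapire (2018) identified the quantity in question. In their model of robust inference, the best attainable accuracy is the weight of a maximum fractional independent set in a hypergraph of confusable inputs. They also showed that a near optimal solution can be computed locally when the hypergraph has bounded rank and degree. They assume that the input distribution is available, for instance from an earlier learning phase.

In this paper the distribution is available only through samples. On a domain of size $N$, one can learn it from $O(N/\epsilon^2)$ samples and then solve the linear program. A linear number of samples is necessary if the goal is to output a good policy. Can the optimal accuracy be determined with less data than it takes to attain it?

For two labels and an adversary with no choices, the question amounts to estimating an $\ell_1$ distance, and the answer is yes (Valiant and Valiant, 2011). An $\ell_1$ distance, however, is a sum of terms that each involve two probabilities. An adversary with choices links the inputs through an arbitrary hypergraph, and the value then has no evident decomposition or symmetry.

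Our main result is that the answer is yes for every instance. For each fixed $\epsilon$ and all large $N$, the optimal accuracy can be estimated from $N/\log^{(h)}N$ samples, where $h=O(1/\epsilon)$ (Theorem 9). The labels and allowed corruptions must be known, but are otherwise unrestricted. The proof applies to a general class of packing programs. In particular, it gives a sublinear-sample estimator for the earth mover's distance on every known finite metric space of diameter one (Corollary 10).

When the numbers of corruptions and of their sources are bounded, we obtain the optimal rate $\Theta(N/\log N)$. One might expect this rate to hold in general, but we show that it does not. With three labels, the saving over $N$ can be smaller than every power of $\log N$ (Corollary 17).

The lower bound comes from a general conversion of locally decodable codes into hard inference problems, in which shorter codes give harder problems. Our upper and lower bounds do not match, and the conversion identifies an obstacle to improving the upper bound. Making $h$ independent of $\epsilon$ would rule out constant-query smooth linear codes of quasi-polynomial length (Corollary 18). To our knowledge, only polynomial lower bounds on the length are known for three or more queries.

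### Related work

Robust inference was studied by Mansour et al. (2015) and Feige et al. (2015, 2018). The optimal accuracy has since been used as a benchmark for trained classifiers, through optimal transport (Bhagoji et al., 2019) and through hypergraph programs (Dai et al., 2023; García Trillos et al., 2024). The last two works also truncate large hyperedges, as we do in Lemma 1. On data, these methods evaluate the program at the empirical distribution. Kim and Kwon (2026) study central limit theorems in this setting.

The closest sample bounds are the $\Theta(N/\log N)$ rates for $\ell_1$ distance and related quantities (Valiant and Valiant, 2011; Jiao et al., 2018; Wu and Yang, 2019). We use two tools from that literature, polynomial approximation and moment matching. Kong and Valiant (2018) separate estimating accuracy from attaining it in linear models. Do Ba et al. (2011) and Niles-Weed and Rigollet (2022) study the estimation of transport distances. For arbitrary corruptions or costs, we know of no earlier upper bound below $O(N)$, and no earlier lower bound above $\Omega(N/\log N)$.

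Our estimator relies on the sparsification lemma of Impagliazzo et al. (2001). The related container method was used in property testing by Blais and Seth (2023). The locality of bounded-degree packing programs is known from Kuhn et al. (2006) and Feige et al. (2018), and estimating an optimum through a local algorithm goes back to Parnas and Ron (2007). Our use of repeated optimistic solutions resembles the adaptive matching algorithm of Blum et al. (2015).

Locally decodable codes were defined by Katz and Trevisan (2000). We use the codes of Efremenko (2012), which build on Yekhanin (2008). Our lower bound also draws on the dual polynomial for OR (Špalek, 2008), on bounded indistinguishability (Bogdanov et al., 2016), and on the standard device of padding a message with random symbols.

## 2. The estimation model

An *instance* consists of a set $\mathcal X$ of $N$ inputs, a labeling $f:\mathcal X\to[k]$, and a nonempty set $\rho(x)\subseteq\mathcal Z$ of corruptions for each input. We write $\alpha=\max_x|\rho(x)|$ and $\beta=\max_z|\rho^{-1}(z)|$. For a distribution $D$ on $\mathcal X$, let
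$$\mathit{accuracy}^*(D)=\max_{\pi}\ \mathbb E_{x\sim D}\ \min_{z\in\rho(x)}\Pr[\pi(z)=f(x)],$$
where $\pi$ ranges over randomized maps from $\mathcal Z$ to $[k]$.

A nonempty set of inputs is *confusable* if its members have distinct labels and a common corruption. Write $b(e)=\sum_{x\in e}b_x$. Theorem 3 of Feige et al. (2018) states that
$$\mathit{accuracy}^*(D)=\max\Big\{\sum_xD(x)b_x\ :\ b\ge0,\ \ b(e)\le1\text{ for all confusable }e\Big\}.\tag{1}$$
Any labeled hypergraph with distinct labels within each edge gives an instance: introduce one corruption for each edge and for each isolated vertex.

An *$\epsilon$-estimator* knows the instance and receives independent samples from an unknown $D$. For every $D$, its output must be within $\epsilon$ of (1) with probability at least $2/3$. Its running time is unrestricted. Let $n_k(N,\epsilon)$ be the least number of samples that suffices for every instance with $N$ inputs and at most $k$ labels. Unknown or noisy labels can be handled by taking the $kN$ labeled examples as the inputs.

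Logarithms are natural unless a base is shown, and a superscript $(h)$ denotes $h$-fold iteration. Throughout, $0<\epsilon<1$ is fixed and $N$ grows.

For comparison, consider learning a policy. Take $N/2$ pairs of oppositely labeled inputs, each pair sharing its only corruption. Let $D$ be uniform on one randomly chosen member of each pair. The optimal accuracy is $1$, but a policy learned from $n$ samples has expected accuracy at most $1/2+n/N$. So learning requires $\Omega(N)$ samples.

We work with a generalization of (1). A *program of rank $r$* is a family $\mathcal E$ of nonempty subsets of $\mathcal X$ of size at most $r$, including all singletons, with capacities $c(e)\in[0,1]$. Its value at $w\in\mathbb R_{\ge0}^{\mathcal X}$ is
$$\mathrm{val}(w)=\max\Big\{\sum_xw_xb_x\ :\ b\ge0,\ \ b(e)\le c(e)\text{ for all }e\in\mathcal E\Big\}.$$
This function is homogeneous and $1$-Lipschitz in the $\ell_1$ norm.

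**Lemma 1** *Keeping only the confusable sets of size at most $r$ increases (1) by at most $1/r$.*

**Proof** Take a feasible $b$ for the smaller family, and set to zero every coordinate that is at most $1/r$. This loses at most $1/r$. A confusable set now has fewer than $r$ nonzero coordinates, since $r$ of them would sum to more than $1$. Its constraint therefore holds. ■

Every proof given below as a sketch appears in full in Appendix A.

## 3. A sublinear estimator

### 3.1. Informal overview

Suppose first that all constraints lie on connected sets of a bounded-degree graph. The value is then nearly a sum of terms that each depend on a bounded number of probabilities. Such a sum can be estimated from $o(N)$ samples. The estimate is concentrated enough to handle $2^{\delta N}$ programs at once, where $\delta$ decreases with the degree.

The sparsification lemma replaces an arbitrary program by $2^{\delta N}$ bounded-degree programs. Here the degree increases as $\delta$ decreases, and the two requirements on $\delta$ cannot be met together.

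We therefore proceed in stages. At each stage we hold a graph, and choose $\delta$ to suit its degree. From each sparse program we keep only the constraints that are local in this graph, which gives an optimistic value. We find the most optimistic program and add its edges to the graph.

If the optimistic value was too high by $\epsilon$, the new edges must connect an $\epsilon$ share of the adversary's optimal solution. This can happen only $1/\epsilon$ times.

### 3.2. Local programs

For a graph $\Gamma$ on $\mathcal X$, a program is *$\Gamma$-local* if each of its sets induces a connected subgraph of $\Gamma$. We need the following form of the known locality of packing programs.

**Lemma 2** *Consider a $\Gamma$-local program of rank $r$, where $\Gamma$ has maximum degree at most $d$. Let $0<\gamma<1$, $\Delta=(d+1)^{r^2}$ and $R=r\lceil(r\Delta/\gamma)^2\rceil$. There are functions $g_x(w)$, each depending only on the weights within distance $R$ of $x$, such that for all $w\ge0$,*
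$$|g_x(w)|\le r\Delta w_x\qquad\text{and}\qquad\Big|\sum_xg_x(w)-\mathrm{val}(w)\Big|\le\gamma\|w\|_1 .$$

**Proof sketch** Replace the constraints by penalties and run a bounded number of gradient steps, with a separate step size at each vertex. ■

In the next lemma, $\ell$ measures the saving in samples.

**Lemma 3** *For every $r$ and $0<\gamma<1$ there is a constant $c_0$ with the following property. Let $d\ge2$ and $\ell\ge1$, put*
$$\delta=\exp\big(-\ell\exp(d^{c_0})\big),$$
*and suppose that $N\ge\delta^{-2}$. Let $\Gamma$ have maximum degree at most $d$, and fix a list of at most $2^{\delta N}$ $\Gamma$-local programs of rank $r$. From a Poisson number of samples with mean $3N/\ell$, one can compute estimates of their values at $D$ which, with probability at least $1-\gamma$, all have error at most $\gamma$.*

**Proof sketch** We perturb each weight slightly, in such a way that the expectation of $g_x$ becomes a low-degree polynomial in probabilities that we can sample. This polynomial has a bounded unbiased estimator. Heavy inputs and their neighborhoods use empirical weights instead. A bounded differences inequality gives the concentration. ■

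**Theorem 4** *For fixed $\alpha$, $\beta$ and $\epsilon$, every instance has an $\epsilon$-estimator using $O(N/\log N)$ samples.*

**Proof** Join two inputs if they are confusable. Program (1) has rank $\beta$ and is local in this graph, whose degree is at most $d=\max(2,\alpha\beta)$. For large $N$, apply Lemma 3 to this one program with $\gamma=\min(\epsilon,1/10)$ and $\ell=\log N/(2\exp(d^{c_0}))$. Give up if the number of samples requested exceeds ten times its mean, which has probability at most $1/10$. ■

### 3.3. Sparsifying a program

A set *avoids* a family if it contains no member of that family. We use the following result of Impagliazzo et al. (2001), with the bound on occurrences due to Calabro et al. (2006). It is usually stated for hitting sets, which are the complements of avoiding sets, or for CNF formulas.

**Theorem 5 (Sparsification lemma)** *Let $r\ge2$ and $0<\delta\le1$, and let $\mathcal S$ be a family of subsets of $\Omega$ of size at most $r$. There is a list of at most $2^{\delta|\Omega|}$ families of sets of size at most $r$ such that a subset of $\Omega$ avoids $\mathcal S$ if and only if it avoids some family in the list. In each listed family, every point belongs to at most $(r/\delta)^{O(r)}$ sets.*

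Call a program *closed* if, whenever $\emptyset\ne K\subseteq e\in\mathcal E$, we have $K\in\mathcal E$ and $c(K)\le c(e)$. Any program can be closed without changing its feasible region: give each subset the least capacity of a set containing it. For the rest of this section, fix a closed program of rank $r\ge2$.

**Lemma 6** *For every integer $T\ge1$ and $0<\delta\le1$, there is a list $\mathcal U(\delta)$ of at most $2^{\delta N}$ functions $u:\mathcal E\to[0,1]$, each with a graph $\Gamma_u$ on $\mathcal X$ of maximum degree $(rT/\delta)^{O(r)}$, such that:*

*(a) For every feasible $b$ whose coordinates are multiples of $1/T$, some $u$ satisfies $b(K)\le u(K)$ for all $K\in\mathcal E$.*

*(b) If $K_1,\dots,K_j$ are disjoint nonempty subsets of $e\in\mathcal E$, and no edge of $\Gamma_u$ joins two of them, then $\sum_iu(K_i)\le c(e)$.*

**Proof** Let $\Omega=\mathcal X\times[T]$. Represent a grid vector $b\in\{0,1/T,\dots,1\}^{\mathcal X}$ by $I(b)=\{(x,i):i\le Tb_x\}$. Let $\mathcal S$ consist of the sets $\{(x,i_x):x\in e\}$ with $e\in\mathcal E$ and $\sum_{x\in e}i_x>Tc(e)$.

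If $b$ is feasible, then $I(b)$ avoids $\mathcal S$. Conversely, if $b$ violates the constraint on $e$, then by closedness it violates the constraint on $e\cap\mathrm{supp}(b)$, and $I(b)$ contains a member of $\mathcal S$.

Apply Theorem 5 with parameter $\delta/T$, and discard any family containing the empty set. For each remaining family $\mathcal T$, let $u(K)$ be the maximum of $b(K)$ over grid vectors $b$ supported on $K$ for which $I(b)$ avoids $\mathcal T$. Join distinct $x$ and $x'$ in $\Gamma_u$ if some member of $\mathcal T$ contains points $(x,i)$ and $(x',i')$. The degree bound follows from Theorem 5. For (a), choose a family that $I(b)$ avoids.

For (b), let $b$ be the sum of the vectors attaining $u(K_1),\dots,u(K_j)$. A member of $\mathcal T$ inside $I(b)$ cannot involve two of the $K_i$, by the definition of $\Gamma_u$. It cannot involve only one, by the definition of $u$. Hence $I(b)$ avoids $\mathcal T$, so $b$ is feasible and $\sum_iu(K_i)=b(e)\le c(e)$. Taking $j=1$ also shows that $u\le1$. ■

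For a graph $\Gamma$, let $V(\Gamma,u)$ be the value at $D$ of the program with constraints $b(K)\le u(K)$ for those $K\in\mathcal E$ that are connected in $\Gamma$. This program is $\Gamma$-local. Rounding an optimal solution down to the grid and applying (a) gives
$$\max_{u\in\mathcal U(\delta)}V(\Gamma,u)\ge\mathrm{val}(D)-1/T.\tag{2}$$
The next lemma bounds how much these values can overshoot.

**Lemma 7** *For each $D$ there is a function $\Phi$ from graphs on $\mathcal X$ to $[0,1]$ such that, for every $\Gamma$, every $\delta$ and every $u\in\mathcal U(\delta)$,*
$$V(\Gamma,u)\le\mathrm{val}(D)+\Phi(\Gamma)-\Phi(\Gamma\cup\Gamma_u).$$

**Proof** By duality there are weights $y_e\ge0$ with $\sum_ec(e)y_e=\mathrm{val}(D)$ and $\sum_{e\ni x}y_e\ge D(x)$ for all $x$. Choose them to minimize $\sum_e|e|y_e$. Then every covering constraint is tight. Otherwise we could move some weight from a set $e\ni x$ to $e\setminus\{x\}$, or delete it if $e=\{x\}$, without increasing the cost. In particular, $\sum_e|e|y_e=1$.

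Let $\mathrm{comp}_\Gamma(e)$ be the number of components of the subgraph induced on $e$, and define
$$\Phi(\Gamma)=\sum_ey_e\,\mathrm{comp}_\Gamma(e)\in[0,1].$$

Let $b$ attain $V(\Gamma,u)$, and put $\Gamma'=\Gamma\cup\Gamma_u$. Fix $e$, and select one $\Gamma$-component of $e$ inside each $\Gamma'$-component of $e$. No edge of $\Gamma_u$ joins two selected components, so their total $b$-weight is at most $c(e)$ by Lemma 6(b). Every other $\Gamma$-component has $b$-weight at most $1$. Thus
$$b(e)\le c(e)+\mathrm{comp}_\Gamma(e)-\mathrm{comp}_{\Gamma'}(e).$$
Multiply by $y_e$ and sum. The left side becomes $\sum_xD(x)b_x=V(\Gamma,u)$. ■

### 3.4. From local programs to all programs

**Algorithm REFINE:**

1. Set $T=\lceil2/\epsilon\rceil$, $\gamma=1/(10T)$ and $\ell=\log^{(3T)}N$. Take $c_0$ from Lemma 3.
2. Let $\Gamma_1$ be the empty graph, and let $d_1=\ell$.
3. For $t=1,\dots,T$:

   (a) Set $\delta_t=\exp(-\ell\exp(d_t^{c_0}))$.

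   (b) Using Lemma 3 and fresh samples, estimate $V(\Gamma_t,u)$ for all $u\in\mathcal U(\delta_t)$.

   (c) Let $u_t$ have the largest estimate, and call that estimate $v_t$.

   (d) Set $\Gamma_{t+1}=\Gamma_t\cup\Gamma_{u_t}$ and $d_{t+1}=\exp^{(3)}(d_t)$.

4. Output $\min_tv_t$.

**Theorem 8** *Fix $r\ge2$ and $\epsilon$, and let $h=3\lceil2/\epsilon\rceil+1$. For all $N\ge N_0(r,\epsilon)$, the value at $D$ of any known program of rank $r$ can be estimated within $\epsilon$, with probability at least $2/3$, from $N/\log^{(h)}N$ samples.*

**Proof** The quantities $r$, $T$ and $c_0$ are fixed, while $d_t\ge\ell\to\infty$. So for large $N$,
$$d_t+(rT/\delta_t)^{O(r)}+\delta_t^{-2}\le\exp^{(3)}(d_t)=d_{t+1}\le d_{T+1}=N.$$
By induction, $\Gamma_t$ has maximum degree at most $d_t$. Also $N\ge\delta_t^{-2}$. Lemma 3 therefore applies at each stage, conditionally on the earlier stages. With probability at least $9/10$, all estimates have error at most $\gamma$.

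In that event, (2) and Lemma 7 give
$$\mathrm{val}(D)-1/T-\gamma\le v_t\le\mathrm{val}(D)+\Phi(\Gamma_t)-\Phi(\Gamma_{t+1})+\gamma .$$
The $T$ differences of $\Phi$ sum to at most $1$, so one of them is at most $1/T$. The output thus has error at most $1/T+\gamma\le\epsilon$.

The expected number of samples is $3TN/\ell$. We give up if more than $N/\log\ell=N/\log^{(h)}N$ are requested. For large $N$, Markov's inequality bounds the probability of this by $1/10$. ■

Applying Lemma 1 with $r=\lceil2/\epsilon\rceil$, and Theorem 8 with error $\epsilon/2$, gives our main result.

**Theorem 9** *Fix $\epsilon$ and let $h=3\lceil4/\epsilon\rceil+1$. For all $N\ge N_0(\epsilon)$ and every $k$,*
$$n_k(N,\epsilon)\le\frac{N}{\log^{(h)}N}.$$

**Corollary 10** *For every $\epsilon$ there is $h=O(1/\epsilon)$ such that the following holds for large $N$. For any known cost matrix $C\in[0,1]^{N\times N}$, the optimal transport cost between unknown distributions $\mu,\nu$ on $[N]$ can be estimated within $\epsilon$, with probability at least $2/3$, from $N/\log^{(h)}N$ samples of each.*

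**Proof sketch** After a shift and a scaling, the dual transport problem is a program of rank two. ■

## 4. Lower bounds from locally decodable codes

### 4.1. Informal overview

We build small instances, called modules, that have a hidden binary state. To the linear program, a module looks like a single input that is either present or absent. To the estimator, the two states are almost indistinguishable.

Moment matching gives a first module. To hide the state better, we use many modules to spell out a codeword. Each test of the local decoder supplies hyperedges, which are fully present exactly when the decoded symbol is nonzero. One nonzero message symbol then changes the value of the program substantially, while a few codeword symbols reveal nothing about the state. The result is again a module, so the construction can be repeated.

### 4.2. Hiding a message

Throughout, $C\ge10$ is an integer.

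**Lemma 11** *For every integer $m\ge1$ there are distributions $\nu_0,\nu_1$ on $\{0,1,\dots,C^2m^2\}$ with equal moments of orders $1,\dots,m$, with mean at most $2$, and with $\nu_0(0)=0$ and $\nu_1(0)\ge1-2/C$.*

**Proof sketch** Interpolate the value of a polynomial at $0$ from its values at $1$, $C$ and $C^2i^2$ for $i\in[m]$, and separate the coefficients by sign. ■

Let $\mathbb F$ be a finite field. A *$q$-query smooth linear code* of dimension $K$ and length $M$ is a linear map $\mathrm{Enc}:\mathbb F^K\to\mathbb F^M$ with the following property. For each $t\in[K]$ there is a distribution over *tests* $(i_1,\dots,i_q;c_1,\dots,c_q)$ in which each $i_j$ is uniform on $[M]$, and every test satisfies
$$a_t=\sum_{j=1}^qc_j\,\mathrm{Enc}(a)_{i_j}\qquad\text{for all }a\in\mathbb F^K.$$

**Lemma 12** *Consider such a code and an integer $\kappa\ge1$. Put $m=\lceil\kappa\log_2(M|\mathbb F|)\rceil+1$, and suppose that $K\ge2C^2m^2$. There are a set $S\subseteq[K]$ and distributions $\mu_0,\mu_1$ on messages $a$ such that:*

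*(a) $a|_S\ne0$ always under $\mu_0$, and $a|_S=0$ with probability at least $1-2/C$ under $\mu_1$;*

*(b) any $\kappa$ symbols of $\mathrm{Enc}(a)$ have the same joint distribution under $\mu_0$ and $\mu_1$.*

**Proof sketch** Choose $S$ at random and make the message uniform outside $S$. Inside $S$, place a number of ones drawn from Lemma 11. Every combination of $\kappa$ codeword symbols is then either uniform or a function of at most $m$ message symbols. ■

### 4.3. Modules

Fix $q\ge2$ and a sampling rate $p>0$. Put $\theta=1/(q-1)$ and $Q=q|\mathbb F|$. A *module* consists of:

- a hypergraph with labels in $[q]$, distinct within each edge;
- a nonempty set of *outputs*, which are vertices with a common label;
- for each *state* $\sigma\in\{0,1\}$, a distribution over nonnegative vertex weights $w$.

For $\lambda\in[0,1]$, let $U_w(\lambda)$ be the value of (1) with weights $w$, under the extra constraint that $b_x\le\lambda$ on the outputs. Given a number $s>0$, the *defect* of $w$ in state $\sigma$ is the least $\zeta\ge0$ such that
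$$\sigma s\min(\lambda,\theta)-\zeta\le U_w(\lambda)-U_w(0)\le\sigma s\lambda+\zeta\qquad\text{for all }\lambda\in[0,1].$$

The module has *scale* $s$ and *error* $\eta$ if its expected defect is at most $\eta s$ in each state, and the two expectations of $U_w(0)$ differ by at most $\eta s$.

To *observe* a module, draw $w$ and then draw independent Poisson counts with means $pw_x$. The module has *leak* $\tau$ if the distributions of the counts in its two states are within total variation distance $\tau$.

**Lemma 13** *If $p=1/(11C^2m)$ for an integer $m\ge1$, there is a module consisting of a single edge of size two, with scale $1$, error $2/C$ and leak $2^{-m}$. Its weights are at most $C^2m^2$. Its expected total weight lies in $[1,3]$ and is the same in both states.*

**Proof sketch** The output has weight $1$, and the weight of the other vertex is drawn from $\nu_\sigma$. ■

**Lemma 14** *Suppose we have a module with scale $s$, error $\eta$ and leak $\tau$, and a $q$-query code satisfying the hypothesis of Lemma 12. By adding edges among $QM$ copies of the module, one obtains a module with scale $Ms$, error $2Q\eta+2/C$ and leak $(QM\tau)^{\kappa+1}$.*

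**Proof** Index the copies by $(j,i,v)\in[q]\times[M]\times\mathbb F$, and call $j$ the *group* of the copy. Permute the labels in each copy so that its outputs have label $j$. To *join* copies from distinct groups is to add every edge consisting of one output from each. We make two kinds of joins:

1. For each $t\in S$, each test for $t$, and each $v_1,\dots,v_q$ with $\sum_jc_jv_j\ne0$, join the $q$ copies $(j,i_j,v_j)$.
2. Join every tuple consisting of one copy from each of the groups $2,\dots,q$.

The new outputs are the outputs of group $1$. In state $\sigma$, draw $a\sim\mu_\sigma$. Call $(j,i,v)$ *active* if $\mathrm{Enc}(a)_i=v$, so that each group has exactly $M$ active copies. Draw the weights of the copies independently, in state $1$ for active copies and in state $0$ for the others.

*The value.* To compute $U_w(\lambda)$, we choose a cap in $[0,1]$ for the outputs of each copy and then optimize the copies separately. The caps of joined copies must sum to at most $1$, and the caps in group $1$ must be at most $\lambda$.

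Let $W$ be the sum of the copies' values at cap $0$, and let $\zeta$ be the sum of their defects. Put $s'=Ms$ and $\sigma'=\mathbf 1[a|_S=0]$. We claim that
$$s'\big(1+\sigma'\min(\lambda,\theta)\big)-\zeta\le U_w(\lambda)-W\le s'(1+\sigma'\lambda)+\zeta.\tag{3}$$

For the upper bound, let $\lambda_j$ be the average cap of the active copies in group $j$, in an optimal solution. Then $U_w(\lambda)-W\le s'\sum_j\lambda_j+\zeta$. We have $\lambda_1\le\lambda$, and the second kind of join gives $\sum_{j\ge2}\lambda_j\le1$. This settles the case $\sigma'=1$. If $\sigma'=0$, choose $t\in S$ with $a_t\ne0$. Every test for $t$ joins its $q$ active copies. Each $i_j$ is uniform, so averaging over the tests gives $\sum_j\lambda_j\le1$.

For the lower bound, give cap $\theta$ to the active copies of groups $2,\dots,q$, cap $\sigma'\min(\lambda,\theta)$ to the active copies of group $1$, and cap $0$ to the rest. When $\sigma'=1$, no joined $q$-tuple is entirely active. So in both cases a joined tuple has at most $q-1$ nonzero caps, and the choice is feasible. This proves (3).

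By (3), the new defect is at most $2\zeta+s'\mathbf 1[\sigma'\ne\sigma]$. Since $\mathbb E\zeta\le Q\eta s'$, its expectation is at most $(2Q\eta+2/C)s'$. The number of active copies is fixed, so $\mathbb EW$ does not depend on $\sigma$. Taking $\lambda=0$ in (3) then shows that the two expectations of $U_w(0)$ differ by at most $2Q\eta s'$.

*The leak.* Write the two observation distributions of a copy as $(1-\tau)P+\tau P_0$ and $(1-\tau)P+\tau P_1$. We can then generate the new observation by marking each copy independently with probability $\tau$, and consulting only the states of marked copies.

For a fixed set of at most $\kappa$ marked copies, these states are determined by at most $\kappa$ codeword symbols. By Lemma 12(b), their distribution does not depend on $\sigma$. More than $\kappa$ copies are marked with probability at most $(QM\tau)^{\kappa+1}$. ■

### 4.4. From modules to sample complexity

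**Theorem 15** *Fix $q\ge2$ and $\mathbb F$. Let $\Lambda:\mathbb N\to\mathbb N$ satisfy $\Lambda(y)\to\infty$ and $\Lambda(y)=o(y)$. Suppose that for every large $y$ there is a $q$-query smooth linear code over $\mathbb F$ of dimension at least $y^5$ and length at most $2^{\Lambda(y)/3}$. Then for every fixed $h\ge0$, with $\epsilon=1/(20qQ^h)$,*
$$n_q(N,\epsilon)=\Omega\left(\frac{N}{\Lambda^{(h)}(\lceil2\log_2N\rceil)}\right).$$
*For $h=0$ no code is needed, and the hard instance has $\alpha=1$ and $\beta=2$.*

**Proof sketch** Start from Lemma 13 and apply Lemma 14 $h$ times, reaching leak $N^{-2}$. Fill the domain with independent copies in a common state. The state changes the optimal accuracy, but the sample does not reveal it. ■

The case $h=0$ recovers the known bound for $\ell_1$ distance, and shows that Theorem 4 is tight.

**Corollary 16** *For fixed $\alpha\ge1$, $\beta\ge2$ and $\epsilon\le1/40$, the worst-case sample complexity of instances obeying these bounds is $\Theta(N/\log N)$.*

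Efremenko (2012) constructed $3$-query smooth linear codes over $\mathbb F_{512}$ of every large dimension $K$, with length $\exp(\exp(O(\sqrt{\log K\log\log K})))$. They give an unconditional bound beyond $N/\log N$.

**Corollary 17** *There is an absolute constant $\epsilon_0>0$ such that*
$$n_3(N,\epsilon_0)\ge\frac{N}{\exp\big(O(\sqrt{\log\log N\cdot\log\log\log N})\big)}=\frac{N}{(\log N)^{o(1)}}.$$
*Moreover, for every $\omega>0$ there is $\epsilon>0$ such that $n_3(N,\epsilon)\ge N/\exp((\log\log N)^\omega)$ for all large $N$.*

**Proof** For the first claim, use $h=1$ and $\Lambda(y)=\lceil\exp(c\sqrt{\log y\log\log y})\rceil$ with a large constant $c$. For the second, use $\Lambda(y)=\lceil\exp((\log y)^{2/3})\rceil$. Then $\log\Lambda^{(h)}(y)=O((\log y)^{(2/3)^h})$, and we choose $h$ with $(2/3)^h<\omega$. ■

**Corollary 18** *Suppose that, for some fixed $q$, $\mathbb F$ and $c$, there are $q$-query smooth linear codes of every large dimension $K$ and length at most $\exp((\log K)^c)$. Then for every $h\ge1$ there is $\epsilon=2^{-O(h)}$ such that $n_q(N,\epsilon)\ge N/\log^{(h)}N$ for all large $N$.*

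**Proof** Use $\Lambda(y)=\lceil(\log y)^{c+1}\rceil$. The denominator in Theorem 15 is $O((\log^{(h+1)}N)^{c+1})$, which is $o(\log^{(h)}N)$. ■

The exact rate for three or more labels remains open. For two labels, and for optimal transport, we do not know whether $O(N/\log N)$ samples suffice.

## Appendix A. Missing proofs

**Proof of Lemma 2** Each vertex belongs to at most $\Delta$ connected sets of size at most $r$. For $b\in[0,1]^{\mathcal X}$, define the concave function
$$G(b)=\sum_xw_x\Big(b_x-\sum_{e\ni x}(b(e)-c(e))_+\Big).$$
It agrees with the objective on feasible vectors. For any $b$, let $b'_x$ be the positive part of the expression in large parentheses. In a violated set $e$, either every coordinate of $b'$ is zero, or some coordinate has decreased by at least $b(e)-c(e)$. So $b'$ is feasible, and its objective is at least $G(b)$. Hence $\max G=\mathrm{val}(w)$.

Put $m_x=\sum_{e\ni x}w(e)$, so that $m_x\ge w_x$ and $\sum_xm_x\le r\Delta\|w\|_1$. A supergradient of $G$ at $b$ is
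$$s_x(b)=w_x-\sum_{e\ni x}w(e)\,\mathbf 1[b(e)>c(e)],$$
and $|s_x(b)|\le m_x$.

Let $I=\lceil(r\Delta/\gamma)^2\rceil$ and $b^0=0$. Obtain $b_x^{t+1}$ by projecting $b_x^t+s_x(b^t)/(m_x\sqrt I)$ onto $[0,1]$, leaving the coordinate unchanged if $m_x=0$. Let $b^*$ maximize $G$. Projection does not increase the distance to $b_x^*$, so
$$s_x(b^t)(b_x^*-b_x^t)\le\frac{m_x\sqrt I}{2}\Big((b_x^t-b_x^*)^2-(b_x^{t+1}-b_x^*)^2\Big)+\frac{m_x}{2\sqrt I}.$$
Summing over $x$ and $t$ and using concavity gives
$$0\le\mathrm{val}(w)-\frac1I\sum_{t<I}G(b^t)\le\frac{\sum_xm_x}{\sqrt I}\le\gamma\|w\|_1.$$

Let $g_x(w)$ be the average over $t<I$ of the $x$-th summand of $G(b^t)$. Its absolute value is at most $r\Delta w_x$. Each step moves information a distance less than $r$, so $g_x$ depends only on the weights within distance $rI=R$ of $x$. ■

**Proof of Lemma 3** Apply Lemma 2 with error $\gamma/8$ to every program in the list. Let $R$ be the resulting radius and $B=(d+1)^R$. Then $B$ bounds both $r\Delta$ and the size of a ball of radius $R$. Put
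$$n=N/\ell,\qquad w=nD,\qquad L=c_1B/\gamma^4,\qquad J=\lceil c_1L\ell/\gamma^4\rceil,$$
where $c_1$ is a large absolute constant. We must estimate each $\mathrm{val}(w)$ within $\gamma n$.

Split the sample into three independent Poisson samples of mean $n$. Let $Y'_x$ and $Y''_x$ be the counts in the first two. Split the third into $J$ independent Poisson batches of mean $n/J$, and let $\xi_{x,j}$ indicate that $x$ occurs in batch $j$. These indicators are independent, with means $y_x=1-e^{-w_x/J}$.

*A polynomial perturbation.* The Jackson kernel is an even probability density on $[-\pi,\pi]$ that is a trigonometric polynomial of degree at most $J$ and has second moment $O(J^{-2})$ (DeVore and Lorentz, 1993, Chapter 7). Given $y=\sin^2(\vartheta/2)$, draw $\varphi$ from this density and put $\tilde y=\sin^2((\vartheta+\varphi)/2)$.

For bounded measurable $g$, the expectation $\mathbb Eg(\tilde y)$ is an even trigonometric polynomial in $\vartheta$ of degree at most $J$. It is therefore a polynomial in $y$ of degree at most $J$. If several variables are perturbed independently, the same holds in each variable. Since $|\sqrt{\tilde y}-\sqrt y|\le|\varphi|/2$ and $Jy_x\le w_x$,
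$$\mathbb E|J\tilde y_x-Jy_x|=O\big(\sqrt{w_x/J}+1/J\big).\tag{4}$$

Let $H=\{x:Y'_x>L\}$, and let $H^+$ be the set of vertices within distance $R$ of $H$. Define
$$\tilde w_x=\begin{cases}Y''_x&x\in H,\\ \min(Y''_x,2L)&x\in H^+\setminus H,\\ \min(J\tilde y_x,2L)&x\notin H^+.\end{cases}$$
The estimator cannot generate $\tilde w$, since it does not know $y$. It will only estimate expectations over the perturbation.

*The bias.* The quantity $\mathbb E\|\tilde w-w\|_1$ is at most the sum of four contributions.

1. *Capping $w_x$ at $2L$ outside $H$.* If $w_x>2L$, Chebyshev's inequality gives $\Pr[x\notin H]\le4/w_x$. There are at most $n/(2L)$ such inputs, so this contributes at most $2n/L$.
2. *Using $Y''$ on $H^+$.* By Markov's inequality, $\mathbb E|H^+|\le Bn/L$. Since $Y''$ is independent of $H^+$, this contributes at most $\mathbb E\sum_{x\in H^+}\sqrt{w_x}\le n\sqrt{B/L}$.
3. *Replacing $\min(w_x,2L)$ by $\min(Jy_x,2L)$.* This contributes at most $\sum_x\min(w_x,2L)^2/(2J)\le nL/J$.
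4. *The perturbation.* By (4) and Cauchy–Schwarz, this contributes $O(n\sqrt{\ell/J}+n\ell/J)$.

For large $c_1$, the total is at most $\gamma^2n/32$. So with probability at least $1-\gamma/4$ over $Y'$ and $Y''$, the conditional expectation of $\|\tilde w-w\|_1$ is at most $\gamma n/8$. Fix such $Y'$ and $Y''$.

For any program in the list, let $\phi_x(y)=\mathbb Eg_x(\tilde w)$, the expectation being over the perturbation. Lemma 2 and the Lipschitz property give
$$\Big|\sum_x\phi_x(y)-\mathrm{val}(w)\Big|\le\frac{\gamma n}{8}+\frac\gamma8\Big(n+\frac{\gamma n}{8}\Big)\le\frac{\gamma n}2.\tag{5}$$

*The estimate.* For $x\in H$, the ball around $x$ lies in $H^+$, so $\phi_x$ is a known constant. For $x\notin H$, it is a known polynomial in at most $B$ variables, of degree at most $J$ in each, and bounded by $2LB$ on the unit cube.

To bound its coefficients, consider the Lagrange basis for the nodes $0,1/J,\dots,1$. The absolute values of all coefficients of all basis polynomials sum to at most
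$$\sum_{i=0}^J\frac{2^JJ^J}{i!(J-i)!}=\frac{4^JJ^J}{J!}\le11^J.$$
Interpolating in each variable shows that the coefficients of $\phi_x$ have $\ell_1$ norm at most $A=2LB\cdot11^{JB}$.

Replace each power $y_v^i$ in $\phi_x$ by $\xi_{v,1}\cdots\xi_{v,i}$. This gives an unbiased estimate of $\phi_x(y)$, which is bounded by $A$ when $x\notin H$. We estimate $\mathrm{val}(w)$ by the sum of these estimates.

Changing the indicators of one vertex changes the sum by at most $2AB$. By McDiarmid's inequality, the sum deviates from its mean by more than $\gamma n/2$ with probability at most
$$2\exp\Big(-\frac{\gamma^2N}{8\ell^2A^2B^2}\Big).$$
We have $\log(16\ell^2A^2B^2/\gamma^2)\le\ell(B/\gamma)^{O(1)}$, and $\log B$ is bounded by a polynomial in $d$ for fixed $r$ and $\gamma$. For large $c_0$, the probability is therefore at most $2e^{-2\delta N}$.

A union bound over the list gives $2e^{-\delta N}\le2e^{-1/\delta}\le\gamma/2$, again for large $c_0$. Together with (5), this proves the lemma. ■

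**Proof of Corollary 10** By duality, the transport cost $\mathrm{OT}$ is the maximum of $\sum_i\mu_i\varphi_i+\sum_j\nu_j\psi_j$ subject to $\varphi_i+\psi_j\le C_{ij}$. Choose an optimal pair with $\varphi_i=\min_j(C_{ij}-\psi_j)$ and $\psi_j=\min_i(C_{ij}-\varphi_i)$, and shift it so that $\max_j\psi_j=0$. Then $\varphi_i\in[0,1]$ and $\psi_j\in[-1,0]$.

Substitute $b_i=\varphi_i/2$ and $b_{N+j}=(\psi_j+1)/2$. The result is a program of rank two on $2N$ points, with capacities $(1+C_{ij})/2$ on pairs and $1$ on singletons. Its value at $D=(\mu/2,\nu/2)$ is $(\mathrm{OT}+1)/4$. Apply Theorem 8 with error $\epsilon/4$. One additional logarithm absorbs the doubling of the domain. ■

**Proof of Lemma 11** Let $Z=\{1,C\}\cup\{C^2i^2:i\in[m]\}$. Set $\psi(0)=1$ and
$$\psi(z)=-\prod_{z'\in Z\setminus\{z\}}\frac{z'}{z'-z}\qquad(z\in Z).$$
By Lagrange interpolation, $\sum_z\psi(z)P(z)=0$ for every polynomial $P$ of degree at most $m$. Note that $\psi(1)<0$.

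We have
$$|\psi(C)|=\frac1{C-1}\prod_{i=1}^m\Big(1-\frac1{Ci^2}\Big)^{-1}\le\frac{C}{(C-1)(C-2)}.$$
Also,
$$\prod_{j\in[m]\setminus\{i\}}\frac{j^2}{|j^2-i^2|}=\frac{2(m!)^2}{(m-i)!(m+i)!}\le2,$$
and hence
$$|\psi(C^2i^2)|\le\frac2{(C^2i^2-1)(Ci^2-1)}.$$
For $C\ge10$, these bounds give $\sum_{z\ge C}z|\psi(z)|\le1.4+0.4<2$.

Let $\nu_1$ and $\nu_0$ be the normalized positive and negative parts of $\psi$. The two parts have the same total mass, which is at least $1$, so the moments agree. Apart from $0$, the support of $\nu_1$ lies in $[C,\infty)$. Its mean is thus at most $2$, and $\nu_1(0)\ge1-2/C$ by Markov's inequality. ■

**Proof of Lemma 12** A linear combination of at most $\kappa$ codeword symbols is a linear form in $a$. There are at most $(M|\mathbb F|)^\kappa\le2^{m-1}$ such forms.

Choose $S\subseteq[K]$ uniformly. With probability at least $3/4$, none of these forms has a support of size greater than $m$ contained in $S$. With probability at least $1/2$, we have $|S|\ge K/2\ge C^2m^2$. Fix $S$ with both properties.

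To sample $\mu_\sigma$, draw $j\sim\nu_\sigma$ and let $a|_S$ be the indicator of a uniform $j$-subset of $S$. Choose the other coordinates independently and uniformly. Part (a) follows from Lemma 11.

For (b), Fourier inversion reduces the claim to showing that each of the forms has the same distribution in both states. A form whose support is not contained in $S$ is uniform. Any other form depends on at most $m$ coordinates of $S$. Given $j$, the probability of each pattern on these coordinates is a polynomial in $j$ of degree at most $m$. Its expectations under $\nu_0$ and $\nu_1$ agree. ■

**Proof of Lemma 13** Give the output weight $1$ and the other vertex weight $\xi\sim\nu_\sigma$. Since $\xi$ is a nonnegative integer,
$$U_w(\lambda)=\xi+\lambda\,\mathbf 1[\xi=0].$$
All claims except the leak now follow from Lemma 11.

The count at the second vertex equals $j$ with probability $\mathbb E\sum_{i\ge0}(-1)^i(p\xi)^{i+j}/(i!\,j!)$. The terms with $i+j\le m$ agree in the two states. Grouping the rest by $t=i+j$ bounds the total variation distance by
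$$\sum_{t>m}\frac{(2pC^2m^2)^t}{t!}\le\sum_{t>m}\Big(\frac{2em}{11t}\Big)^t\le2^{-m}.\qquad■$$

**Proof of Theorem 15** Let $N$ be large. Set $C=12q(3Q)^h$, $y_h=\lceil2\log_2N\rceil$, and $y_{i-1}=\Lambda(y_i)$ for $i=h,\dots,1$. Each $y_i$ tends to infinity with $N$. Start with Lemma 13 for $m=y_0$, so that $p=1/(11C^2y_0)$ and the leak is $2^{-y_0}$.

For $i=1,\dots,h$, apply Lemma 14 with $\kappa=y_i$ and the code given for $y=y_i$. Its length $M_i$ satisfies $QM_i\le2^{y_{i-1}/2}$. The parameter $m$ in Lemma 12 is at most $y_i^2$, so dimension $y_i^5$ suffices. The new leak is at most
$$(QM_i2^{-y_{i-1}})^{y_i+1}\le2^{-y_i}.$$

The final module has leak at most $N^{-2}$, scale $s=\prod_iM_i$, and error
$$\eta\le(2/C)(3Q)^h=1/(6q).$$
It has $V=2Q^hs=N^{o(1)}$ vertices, each of weight $O(\log^2N)$. Its expected total weight is the same in both states, and lies in $[Q^hs,3Q^hs]$. Its value is $U_w(1)$, and by the definition of error, the expected values in the two states differ by at least
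$$s(\theta-3\eta)\ge s/(2q).$$

Form an instance from $\lfloor N/V\rfloor$ disjoint copies of this module, padded to $N$ inputs with isolated vertices of weight zero. The instance does not depend on the state. Draw the weights of all copies independently in a common state $\sigma$, and let $D=w/\|w\|_1$.

Both $\|w\|_1$ and the value at $w$ are sums of independent terms of size $N^{o(1)}$. By Chebyshev's inequality, both are within $o(N)$ of their means with probability $1-o(1)$. In that event $\|w\|_1\ge N/3$, and $\mathit{accuracy}^*(D)$ is within $o(1)$ of a number $a_\sigma$, where
$$a_1-a_0\ge\frac{s/(2q)}{3Q^hs}=\frac1{6qQ^h}>3\epsilon.$$

Observe all the copies. Given $w$, listing the observed inputs in random order gives independent samples from $D$, whose number is Poisson with mean $p\|w\|_1$. With probability $1-o(1)$, there are at least $pN/4$ of them.

An $\epsilon$-estimator using at most $pN/4$ samples would therefore identify $\sigma$ with probability $2/3-o(1)$. But the two distributions of the observation are within total variation distance $N\cdot N^{-2}=o(1)$, a contradiction. Hence $n_q(N,\epsilon)>pN/4=\Omega(N/y_0)$.

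When $h=0$, the hypergraph consists of disjoint edges of size two and isolated vertices, so $\alpha=1$ and $\beta=2$. ■
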